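# Network size controls the reversal of frequency suppression in locked states of the multiplex Kuramoto model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-layer Kuramoto model of Sadilek and Thurner, an inhibitory phase shift $\delta$ lowers the frequency of the in-phase state by $K\sin\delta$. We ask how far the same shift can *raise* the frequency of a stable phase-locked state. We consider undirected weighted networks of at most $N$ regions with equal inhibitory degrees, and let $\delta\to0$, $N\to\infty$ and $\delta\ln N\to x$. We prove that the largest possible increase, in units of $K\sin\delta$, converges to the value of an explicit linear program. This value lies between $0.192$ and $0.2$ at $x=0$, and it equals $1$ exactly when $x\ge\pi$. Identical oscillators suffice to reach the limit. States that exceed $1/5$ by a fixed margin transiently amplify some perturbations by a factor doubly exponential in $1/\delta$. Without the condition on degrees, the crossover moves to $N\sim1/\delta$.

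---

Oscillators that interact with a short delay usually settle on a rhythm slower than their own [1,2]. Sadilek and Thurner [3] gave this frequency suppression a physiological role. In their model of the cortex, one network layer carries instantaneous excitatory coupling. A second carries excitatory-inhibitory coupling with a phase shift set by synaptic delay. They propose that the slowing of the synchronized state may explain the loss of gamma activity in seizures. For large phase shifts, their simulations also show a slight speed-up in the chaotic regime.

This raises the question of whether stable locking forces suppression and, if it does not, how fast a locked network can run. In this work we solve the resulting extremal problem in the limit of small phase shifts. The answer depends on the number of regions through the single combination $\delta\ln N$.

The model is

$$
\dot\phi_j=\omega_j+K\sum_k a_{jk}\sin(\phi_k-\phi_j)+K\sum_k b_{jk}\sin(\phi_k-\phi_j-\delta),\tag{1}
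$$

where $j=1,\dots,N$, $K>0$, $0<\delta<\pi$ and $\sum_j\omega_j=0$. We call $a$ the excitatory layer and $b$ the inhibitory layer, and make two assumptions.

*(i) Undirected layers of equal strength.* The matrices $a$ and $b$ are symmetric, with nonnegative real entries and zero diagonal. Each is normalized by its mean degree as in [3], so that $\sum_{jk}a_{jk}=\sum_{jk}b_{jk}=N$.

*(ii) Uniform inhibition.* Every region has $\sum_k b_{jk}=1$. For identical oscillators, this is precisely the condition under which the in-phase state exists. Excitatory degrees are unrestricted.

*Frequency gain.* Summing Eq. (1) over the regions gives

$$
\Omega\equiv\frac1N\sum_j\dot\phi_j=G\,K\sin\delta,\qquad G\equiv-\frac1N\sum_{jk}b_{jk}\cos(\phi_k-\phi_j).\tag{2}
$$

The gain $G$ lies in $[-1,1]$. The in-phase state has $G=-1$, and $G=1$ means that suppression is completely reversed.

*Stable locking.* A state is locked if $\dot\phi_j=\Omega$ for all $j$. It is stable if its Jacobian $J$ has a simple zero eigenvalue and all other eigenvalues have negative real part. Let $G_{\max}(N,\delta)$ be the supremum of $G$ over stable locked states, for all natural frequencies and all networks of at most $N$ regions satisfying (i) and (ii).

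*Role of the second layer.* If $a=b$, the long-time average of $\Omega$ is at most zero for almost every initial condition, whether or not the network locks. Distinct layers remove this restriction. Place 15 identical oscillators on a ring, with excitatory links to nearest neighbors and inhibitory links to second neighbors. The wave $\phi_j=4\pi j/15$ is then stable for every $\delta$, and its gain is $\sin6^\circ\approx0.105$. These facts and the theorems below are proved in the Supplemental Material.

*Scaling law.* For even probability measures $\mu,\nu$ on the circle, put $d\sigma=\cos\theta\,d(\mu+\nu)$ and define

$$
\kappa(x)=\max\left\{-\int\cos\theta\,d\nu\;:\;\int d\sigma\ge0,\quad\int(1-\cos m\theta)\,d\sigma\ge-\frac{2x}{\pi}\ \text{ for all integers }m\ge1\right\}.\tag{3}
$$

The measures represent the distributions of phase differences across the links of the two layers.

**Theorem 1.** *Let $\delta\to0$ and $N\to\infty$ with $\delta\ln N\to x\in[0,\infty]$. Then $G_{\max}(N,\delta)\to\kappa(x)$. The limit is the same if only identical oscillators are allowed.*

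**Theorem 2.** *The function $\kappa$ has the following properties.*

1. $0.192<\kappa(0)<1/5$.
2. *For $\pi/4\le x\le\pi$ we have $\kappa(x)\le\sqrt{x/\pi}$, with equality at $x=\pi\cos^2(\pi/l)$ for $l=3,4,\dots$*
3. *$\kappa(x)=1$ if and only if $x\ge\pi$.*

As $\delta\to0$, a network of subexponential size can therefore gain less than one fifth of what the in-phase state loses. Approaching a gain of $1/2$ takes $e^{(\pi/4+o(1))/\delta}$ regions. Approaching complete reversal takes $e^{(\pi+o(1))/\delta}$ regions.

The reason is that the antisymmetric part of $J$ has norm at most $K\sin\delta$. Such a term can stabilize a growth rate of the symmetric part as large as about $(2/\pi)K\delta\ln N$, but no larger. We show that a vanishing fraction of the regions can supply all of this stabilization to the rest of the network.

*Finite networks and transient growth.* A bound of the same kind holds without taking a limit.

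**Theorem 3.** *Assume (i), (ii) and $\delta<\pi/2$. Every stable locked state satisfies*

$$
G\cos\delta\le\tfrac15+\tfrac12(2+\ln N)\sin\delta .\tag{4}
$$

*If $\eta\equiv G\cos\delta-\frac15\ge2\sin\delta$, then, whatever the value of $N$,*

$$
\sup_{t\ge0}\|e^{tJ}\|\ge\exp\!\Big(\tfrac16\,e^{2\eta/(3\sin\delta)}\Big).\tag{5}
$$

Here $\|\cdot\|$ is the Euclidean operator norm. For $\delta=0.05$ and $G=0.9$, the factor in Eq. (5) exceeds $10^{800}$. Such states exist, by Theorem 4 below, but they are extremely fragile.

Frequency shifts have been calculated for mean-field and delay-coupled populations [1,2], and perturbatively around synchrony on networks [4]. Stability in the presence of a phase lag is studied in [5,6]. To our knowledge, the largest shift compatible with stability has not been considered. Testing stability against $e^{i\phi}$ is an idea of Ling, Xu and Bandeira [7], and circulant networks with cloned nodes are used in [8,9]. Those works treat gradient systems. The logarithmic bound for nearly Hermitian matrices is due to Kahan [10], and its constant $2/\pi$ is known [11,12]. The main new step here is to attain that constant within Eq. (1), despite the constraints of nonnegative weights, uniform inhibition and identical frequencies.

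The restriction to small $\delta$ and assumption (ii) can each be lifted, with the following results.

**Theorem 4.** *(a) For every fixed $\delta\in(0,\pi)$, $G_{\max}(N,\delta)\to1$ as $N\to\infty$.*

*(b) Drop (ii) from the definition of $G_{\max}$, and let $\delta\to0$ and $N\to\infty$. The supremum tends to $\kappa(0)$ if $N\delta\to0$, and to $1$ if $N\delta\to\infty$.*

*Both statements also hold when only identical oscillators are allowed.*

In summary, suppression is guaranteed for almost every initial condition when the two layers coincide, but it can be reversed when they differ. With uniform inhibition and a small phase shift, Eq. (3) gives the exact asymptotic extent of the reversal among stable locked states. Inhibitory hubs reduce the required size from exponential to roughly linear in $1/\delta$. The extremal networks are weighted and specially designed. We make no claim about typical Erdős–Rényi layers or about the chaotic phase observed in [3].

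---

# Supplemental Material

Time is rescaled so that $K=1$.

## I. Coinciding layers and the ring example

If $a=b$, the divergence of the vector field (1) is $(1+\cos\delta)NG=N\Omega\cot(\delta/2)$. The time-$n$ map therefore has Jacobian determinant $\exp\big(N\cot(\delta/2)\int_0^n\Omega\,dt\big)$.

This determinant has mean one over the torus, so it exceeds $n^2$ on a set of normalized measure at most $n^{-2}$. Since $\Omega$ is bounded, the Borel–Cantelli lemma gives $\limsup_{t\to\infty}t^{-1}\int_0^t\Omega\le0$ almost everywhere.

For the 15-node ring, $J$ is circulant. Its eigenvalues have real parts

$$
-(1-\cos\xi)\big[\cos48^\circ-2\cos\delta\,\sin6^\circ\,(1+\cos\xi)\big],\qquad \xi\in\tfrac{2\pi}{15}\mathbb Z .
$$

The wave is stable because $\cos48^\circ>4\sin6^\circ$.

## II. Necessary conditions for stability

For a Hermitian $n\times n$ matrix $Y$, define the Hermitian matrix $\widetilde Y_{jk}=i\,\mathrm{sgn}(j-k)Y_{jk}$. The following lemma is classical [10–12], and we include its proof.

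**Lemma 1.** *We have $\|\widetilde Y\|\le\frac2\pi(2+\ln n)\|Y\|$. If $S$ and $Y$ are Hermitian and $S+iY$ has no eigenvalue with positive real part, then $S\le\widetilde Y$ in a suitable orthonormal basis.*

*Proof.* Let $\alpha_r=(2r-1)\pi/n$. Fourier inversion for antiperiodic sequences gives

$$
i\,\mathrm{sgn}(l)=\frac1n\sum_{r=1}^n\cot(\alpha_r/2)\,e^{il\alpha_r},\qquad|l|<n .
$$

Thus $\widetilde Y$ is a linear combination of unitary conjugates of $Y$. The absolute values of the coefficients sum to at most $\frac4\pi\sum_{r\le n/2}(2r-1)^{-1}\le\frac2\pi(2+\ln n)$.

Choose a Schur basis in which $S+iY$ is lower triangular. There $S-\widetilde Y$ is diagonal, and its entries are the real parts of the eigenvalues. ∎

The Jacobian of Eq. (1) has zero row sums and off-diagonal entries

$$
J_{jk}=(a_{jk}+b_{jk}\cos\delta)\cos(\phi_k-\phi_j)+b_{jk}\sin\delta\,\sin(\phi_k-\phi_j).\tag{S1}
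$$

Write $J=S+iY$ with $S$ and $Y$ Hermitian. The last term of Eq. (S1) is $iY_{jk}$, so (ii) gives $\|Y\|\le\sin\delta$. Let $\lambda\ge0$ be the largest eigenvalue of $S$. At a stable state, Lemma 1 gives

$$
\lambda\le\tfrac2\pi(2+\ln N)\sin\delta .\tag{S2}
$$

Let $\mu$ and $\nu$ place masses $a_{jk}/N$ and $b_{jk}/N$, respectively, at $\phi_k-\phi_j$. Then $G=-\int\cos\theta\,d\nu$. Put $d\sigma_\delta=\cos\theta\,d(\mu+\nu\cos\delta)$ and $v_j=N^{-1/2}e^{im\phi_j}$. Equation (S1) yields

$$
\int d\sigma_\delta=-\frac{\operatorname{tr}J}{N}\ge0,\qquad\int(1-\cos m\theta)\,d\sigma_\delta=-\langle v,Sv\rangle\ge-\lambda .\tag{S3}
$$

In the limit of Theorem 1, every weak limit point of $(\mu,\nu)$ is admissible in Eq. (3), by Eqs. (S2) and (S3). Weak compactness gives $\limsup G_{\max}\le\kappa(x)$. It also shows that the maximum in Eq. (3) is attained.

## III. Evaluation of the bounds

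*The bound of one fifth.* With $c=\cos\theta$, define

$$
\Phi=\cos\theta\Big[(1-\cos\theta)+\tfrac1{17}(1-\cos6\theta)\Big]=c(1-c)+\tfrac2{17}\,c(1-c^2)(4c^2-1)^2 .
$$

We claim that

$$
\Phi\le\tfrac14\qquad\text{and}\qquad\Phi<0.03+1.4\,c .\tag{S4}
$$

For the first inequality, write

$$
\tfrac14-\Phi=\tfrac14(2c-1)^2\Big[1-\tfrac8{17}\,c(1-c^2)(2c+1)^2\Big].
$$

The bracket is positive for $c\le0$. For $c>0$, apply the arithmetic-geometric mean inequality to $7c$, $18(1-c)$, $3(1+c)$, $4c+2$ and $4c+2$, which sum to $25$. This gives $c(1-c^2)(2c+1)^2\le3125/1512<17/8$.

For the second inequality, note that $\Phi\le\frac{19}{17}c$ when $c\ge0$. When $c=-g<0$,

$$
0.03+1.4c-\Phi=(g-0.1)(g-0.3)+\tfrac2{17}\,g(1-g^2)(1-4g^2)^2 .
$$

This is positive for $g$ outside $[0.1,0.3]$. On that interval the first term is at least $-0.01$. The second is log-concave there and exceeds $0.0107$ at both endpoints. This proves Eq. (S4).

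Integrate the first inequality against $\mu$ and the second against $\nu$. Equation (S3) with $m=1$ and $m=6$ then gives, for $\delta<\pi/2$,

$$
-\tfrac{18}{17}\lambda<\tfrac14+(0.03-1.4\,G)\cos\delta,\qquad\text{hence}\qquad G\cos\delta<\tfrac15+0.76\,\lambda .\tag{S5}
$$

*Proof of Theorem 2.* The same integration, applied to a maximizer in Eq. (3) at $x=0$, gives $\kappa(0)<1/5$.

For the lower bound, let $\alpha=2\pi/7$ and $g=\cos\alpha/(2+2\cos\alpha)=0.19202\ldots$ Put $\mu$ at $\pm\alpha$. Let $\nu$ have total mass $g/|\cos2\alpha|<1$ at $\pm2\alpha$ and the rest at $\pm\pi/2$. The objective is then $g$, we have $\int d\sigma=\cos\alpha-g>0$, and

$$
\int(1-\cos m\theta)\,d\sigma=(1-\cos m\alpha)\big[\cos\alpha-2g(1+\cos m\alpha)\big].
$$

This is nonnegative because $\cos m\alpha$ is either $1$ or at most $\cos\alpha$. Part 1 follows.

Next suppose that an admissible pair has objective $G\ge1/2$. The first constraint gives $A\equiv\int\cos\theta\,d\mu\ge G$. The constraint $m=1$ and Jensen's inequality give

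$$
-2x/\pi\le A(1-A)-G(1+G)\le-2G^2 .
$$

Hence $\kappa(x)\le\max\{1/2,\sqrt{x/\pi}\}$.

For equality, put $\mu$ at $\pm\pi/l$ and $\nu$ at $\pm(\pi-\pi/l)$, and let $g=\cos(\pi/l)$. Then $\int d\sigma=0$. The $m$th integral vanishes for even $m$, and for odd $m$ it equals $-2g\cos(m\pi/l)\ge-2g^2$. Thus $\kappa(\pi g^2)\ge g$. Likewise, $\mu$ at $0$ and $\nu$ at $\pi$ give $\kappa(\pi)=1$. Parts 2 and 3 follow. ∎

*Proof of Theorem 3.* Equations (S2) and (S5) give Eq. (4).

For Eq. (5), let $\varepsilon=\sin\delta$ and $Q=\sup_{t\ge0}\|e^{tJ}\|$. On the half-strip $\operatorname{Re}s\ge2\varepsilon$, $|\operatorname{Im}s|\le3\varepsilon$, consider the subharmonic function

$$
u(s)=\ln\big(2\varepsilon\|(s-J)^{-1}\|\big).
$$

The Laplace representation of the resolvent gives $u\le\ln Q$ throughout. On the horizontal sides, $\|Y\|\le\varepsilon$ gives $u\le0$. At a real point $s$, the harmonic measure of the vertical side is $\frac4\pi\arctan e^{-\pi(s-2\varepsilon)/(6\varepsilon)}$. The maximum principle therefore yields

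$$
u(s)\le\tfrac4\pi\,e^{-\pi(s-2\varepsilon)/(6\varepsilon)}\ln Q .
$$

By Eq. (S5), $\lambda>\eta/0.76>2\varepsilon$. A unit eigenvector $v$ of $S$ for $\lambda$ satisfies $\|(\lambda-J)v\|\le\varepsilon$, so $u(\lambda)\ge\ln2$. Consequently

$$
\ln Q\ge\tfrac{\pi\ln2}{4}\,e^{-\pi/3}\,e^{\pi\lambda/(6\varepsilon)}\ge\tfrac16\,e^{2\eta/(3\varepsilon)} .\qquad∎
$$

## IV. Construction of extremal networks

It remains to prove $\liminf G_{\max}\ge\kappa(x)$ with all $\omega_j=0$. Since $G_{\max}$ is nondecreasing in $N$ and $\kappa(\pi)=1$, we may assume $x\le\pi$.

We build a large core that has the desired gain but may be unstable. We then attach small stiff rings that move its unstable eigenvalues into the left half-plane. The rings implement the following extremal matrix for Lemma 1, of the circulant type considered in [12]. Let $d(r,r')$ denote distance on $\mathbb Z_n$.

**Lemma 2.** *Let $n\ge2$ and $\rho_0\in[-1,1]$. Put $\rho_r=-1$ for $0<r\le n/2$ and $\rho_r=1$ for $n/2<r<n$. There is a Hermitian matrix $H$ such that $H+i\operatorname{diag}(\rho)$ has purely imaginary spectrum and*

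$$
H_{00}=\tfrac2\pi\ln n+O(1),\qquad\|H\|\le\tfrac2\pi(2+\ln n),\qquad|H_{rr'}|\le\frac1{d(r,r')}\quad(r\ne r').
$$

*The entry $H_{00}$ does not depend on $\rho_0$.*

*Proof.* Let $\zeta=e^{2\pi i/n}$, $e_r=n^{-1/2}(\zeta^{rj})_{j=0}^{n-1}$ and $Y=\sum_r\rho_re_re_r^*$. The matrix $\widetilde Y+iY$ is triangular with imaginary diagonal. Set $H_{rr'}=e_r^*\widetilde Ye_{r'}$. The claim about the spectrum follows, and Lemma 1 bounds $\|H\|$.

For $n$th roots of unity $y,z$ with $z\ne1$, geometric summation gives

$$
\sum_{jk}\mathrm{sgn}(j-k)\,y^jz^k=\frac{n}{1-z}\big[2\cdot\mathbf 1_{y=1}-(1+z)\mathbf 1_{yz=1}\big].
$$

The sum is antisymmetric in $(y,z)$, which covers the case $z=1$. Hence

$$
H_{rr'}=\frac{2i(\rho_r-\rho_{r'})}{n(1-\zeta^{r'-r})}\quad(r\ne r'),\qquad H_{00}=\frac1n\sum_{s=1}^{n-1}\Big|\cot\frac{\pi s}{n}\Big| .
$$

These formulas give the remaining estimates. ∎

*Step 1: the core.* Take a maximizer in Eq. (3), and mix a small amount of the uniform distribution on $[-1,1]$ into both measures. All constraints then hold with a margin that is uniform in $m$.

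Next convolve both measures with the Fejér kernel $F$ of degree $L-1$. The new $\sigma$ differs from $F*\sigma$ by $o(1)$ in total variation as $L\to\infty$. Since $0\le\widehat F\le1$, the $m$th constraint integral for $F*\sigma$ is a convex combination of the $m$th integral for $\sigma$ and of $\int d\sigma$. A uniform margin therefore survives for large $L$.

The density of $\sigma$ is now a trigonometric polynomial of degree at most $L$. Choose $q>4L$ with $q\equiv4\pmod 8$, and sample both densities at $\theta_p=2\pi p/q$. This preserves the masses, the objective, and the constraint integrals with $m\le q/2$. Finally, multiply $\mu$ by a factor slightly below one.

We obtain even weights $\mu_p,\nu_p\ge0$ with $\sum\mu_p<1=\sum\nu_p$, and with $G_0=-\sum\nu_p\cos\theta_p$ as close to $\kappa(x)$ as desired. Define

$$
\sigma_p=(\mu_p+\nu_p\cos\delta)\cos\theta_p,\qquad\ell_m=-\sum_p\sigma_p(1-\cos m\theta_p).
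$$

There is a constant $\gamma\in(0,1)$ such that, for all small $\delta$,

$$
\sum_p\sigma_p\ge2\gamma,\qquad\ell_m\le\frac{2x}\pi-2\gamma\quad(1\le|m|\le L),\qquad\ell_m=-\sum_p\sigma_p\quad(L<|m|\le q/2).\tag{S6}
$$

The weights and the numbers $L,q,\gamma$ are fixed from now on.

The core has $P$ nodes at each phase $\theta_p$. Each node spreads excitatory weight $\mu_p$ and inhibitory weight $\nu_p$ evenly over the other core nodes whose phase exceeds its own by $\theta_p$.

The vectors $e^{im\phi}$ are eigenvectors of the core Jacobian, and their eigenvalues have real parts $\ell_m$. On vectors that sum to zero at each phase, the eigenvalue is $-\sum\sigma_p-\sigma_0/(P-1)$. This is at most $-\gamma$ for large $P$.

*Step 2: the rings.* A ring consists of one node at each phase $\theta_p$. For every pair $(m,r)$ with $1\le m\le L$ and $1\le r<n$, add four rings $u_+,u_-,v_+,v_-$. There are $R=4L(n-1)$ rings in total.

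Put $\varepsilon=\sin\delta$, $n=\lfloor N^{1-\tau}\rfloor$ and $P=\lfloor N/q\rfloor-R$. Choose the constant $\tau>0$ so small that eventually

$$
\varepsilon H_{00}>2x/\pi-\gamma .\tag{S7}
$$

We add four kinds of links. Weights placed on the same pair of nodes are summed.

(a) *Inhibitory links.* Within each quadruple, join node $p$ of $u_\pm$ to node $p+q/4$ of $v_\pm$ and to node $p-q/4$ of $v_\mp$, each with weight $1/2$. Assumption (ii) now holds. Every further link is excitatory.

(b) *Anchors.* Join each ring node to every core node of the same phase, with weight $1/P$.

(c) *Background.* Let $X$ be a ring with index $r$, and let $X'$ be the core or a ring with index $r'$, possibly $X$ itself. Join all pairs of distinct nodes of $X$ and $X'$ with weight $W_{XX'}/\sqrt{|X||X'|}$, where

$$
W_{X,\mathrm{core}}=\frac{C_0}{d(r,0)},\qquad W_{XX'}=C_0\Big[\frac1{1+d(r,r')}+\frac1{d(r,0)}+\frac1{d(r',0)}\Big].
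$$

These links will allow corrections of either sign.

(d) *Stiffeners.* Join consecutive nodes of each ring $X$ with weight $\Lambda\big(1+\sum_{X'}W_{XX'}\big)$.

The constants $C_0$ and $\Lambda$ are chosen below and do not depend on $N$ or $\delta$. At the prescribed phases, each of the four families contributes zero to every $\dot\phi_j$.

*Step 3: the spectrum before correction.* Let $J_0$ be the matrix (S1) for this network. Let $\mathcal F_m$ be the space of vectors that are a multiple of $e^{im\phi}$ on the core and on each ring separately, and put $\mathcal L=\bigoplus_{|m|\le L}\mathcal F_m$. The matrix $J_0$ commutes with the shift $p\mapsto p+1$ and with permutations of core nodes of equal phase. It therefore preserves each $\mathcal F_m$ and also $\mathcal L^\perp$.

For each quadruple, define unit vectors in $\mathcal F_0$ by

$$
U=\frac{\mathbf 1_{u_+}-\mathbf 1_{u_-}}{\sqrt{2q}},\qquad V=\frac{\mathbf 1_{v_+}-\mathbf 1_{v_-}}{\sqrt{2q}} .
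$$

Only (a) and (b) act on these vectors, and they give

$$
J_0U=-U-\varepsilon V,\qquad J_0V=-V+\varepsilon U .\tag{S8}
$$

On the orthogonal complement of all the $U,V$ in $\mathcal F_0$, only the anchors act. There $J_0$ is symmetric and negative semidefinite, and its kernel consists of the constants.

For the other sectors we estimate $\operatorname{Re}\langle w,J_0w\rangle$. Write $w_c$, $w_X$ and $w_R$ for the restrictions of $w$ to the core, to a ring $X$, and to all rings. The contribution of (a) is zero and that of (b) is nonpositive.

The blocks coming from (c) are $W_{XX'}\cos(\phi_k-\phi_j)/\sqrt{|X||X'|}$. They act only on $\mathcal F_{\pm1}$, and they contribute at most

$$
\sum_X\Big(\sum_{X'}W_{XX'}\Big)\|w_X\|^2+\gamma\|w_c\|^2+\gamma^{-1}\Big(\sum_XW_{X,\mathrm{core}}^2\Big)\|w_R\|^2 .
$$

The last sum over $X$ is bounded independently of $n$. If $w\perp\mathcal F_0$, the stiffeners contribute at most

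$$
-2\Lambda\cos\theta_1\,(1-\cos\theta_1)\sum_X\Big(1+\sum_{X'}W_{XX'}\Big)\|w_X\|^2 .
$$

Given $C_0$ and any constant $D\ge4$, Eq. (S6) thus lets us choose $\Lambda$ so that

$$
\operatorname{Re}\langle w,J_0w\rangle\le
\begin{cases}
(2x/\pi-\gamma)\|w_c\|^2-D\|w_R\|^2,& w\in\mathcal F_m,\ 1\le|m|\le L,\\[2pt]
-\gamma\|w_c\|^2-D\|w_R\|^2,& w\in\mathcal L^\perp .
\end{cases}\tag{S9}
$$

Fix $1\le m\le L$. The condition $w_c=0$ has codimension one in $\mathcal F_m$. Hence all but at most one of the eigenvalues of the Hermitian part of $J_0|_{\mathcal F_m}$ are at most $-4$. If the largest is negative, the sector is stable.

Otherwise, switch on the anti-Hermitian part continuously. Its norm is at most $\varepsilon\le1$, so the eigenvalues stay in unit discs around those of the Hermitian part. The disc around the largest is disjoint from the others, which lie in the left half-plane.

It follows that $J_0|_{\mathcal F_m}$ has at most one eigenvalue $z_m$ with nonnegative real part, counted with multiplicity. If there is one, we call $m$ *active*. In that case

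$$
0\le\operatorname{Re}z_m\le2x/\pi-\gamma,\qquad|\operatorname{Im}z_m|\le\varepsilon .\tag{S10}
$$

The sector $\mathcal F_{-m}$ is the complex conjugate of $\mathcal F_m$.

*Step 4: moving the unstable eigenvalues.* For an active $m$, apply Lemma 2 with $\rho_0=\operatorname{Im}z_m/\varepsilon$. Let $h_0\in\mathcal F_m$ be a unit eigenvector for $z_m$. For $r\ge1$, let $h_r=(U+i\rho_rV)/\sqrt2$, formed from the quadruple $(m,r)$. By Eq. (S8), $J_0h_r=(-1+i\varepsilon\rho_r)h_r$. Taken over all active $m$, the vectors $h_0,\dots,h_{n-1}$ and their complex conjugates form an orthonormal family.

Define

$$
M=\varepsilon\big(H+i\operatorname{diag}\rho\big)-(\varepsilon H_{00}-\operatorname{Re}z_m)I,
$$

$$
T=M-\operatorname{diag}(z_m,\,-1+i\varepsilon\rho_1,\dots,-1+i\varepsilon\rho_{n-1}).
$$

By Eqs. (S7) and (S10), every eigenvalue of $M$ has negative real part. The matrix $T$ is Hermitian and $T_{00}=0$. Since $\varepsilon\ln n$ is bounded,

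$$
\|T\|\le C_1,\qquad|T_{rr'}|\le\frac{C_1}{1+d(r,r')},\tag{S11}
$$

with a constant $C_1$ that does not depend on $C_0$, $D$ or $\Lambda$. Put

$$
E=\sum_{m\text{ active}}2\operatorname{Re}\sum_{r,r'}T_{rr'}h_rh_{r'}^*,
$$

where the real part is taken entrywise. This matrix is real and symmetric, and $\|E\|\le C_1$. Its core-core block is zero. It annihilates the constants and $\mathcal L^\perp$.

Let $\mathcal V\subset\mathcal L$ be spanned by all the $U,V$ and by the vectors $h_0,\bar h_0$ of the active sectors. This space is invariant under $J_0$ and contains the range of $E$. On $\mathcal V$, the matrix $J_0+E$ is a direct sum of the blocks $M$ and $\overline M$ and of unused blocks (S8). All of these are stable. On $\mathcal L/\mathcal V$, it induces the same map as $J_0$. Hence $(J_0+E)|_{\mathcal L}$ has a simple zero eigenvalue, and all its other eigenvalues have negative real part.

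An excitatory link at a right angle contributes nothing to Eq. (S1), so the correction must vanish on such pairs. Let $\Pi$ multiply each node of phase $\theta_p$ by $(-1)^p$, and set

$$
E'=E+\Pi E\Pi .
$$

Because $q/4$ is odd, $E'_{jk}=0$ whenever $\phi_k-\phi_j=\pm\pi/2$.

We have $\Pi\mathcal F_m=\mathcal F_{m+q/2}$, so $q>4L$ implies $\Pi\mathcal L\subset\mathcal L^\perp$. Thus $E'=E$ on $\mathcal L$, and in particular $E'$ has zero row sums. The space $\mathcal L^\perp$ is invariant under $E'$, and on it

$$
|\langle w,E'w\rangle|\le2C_1\|w\|\,\|w_R\| .
$$

For $D$ large in terms of $C_1$ and $\gamma$, Eq. (S9) makes the Hermitian part of $J_0+E'$ negative definite on $\mathcal L^\perp$. The matrix $J=J_0+E'$ therefore has the spectrum required for stability.

*Step 5: nonnegative weights.* For $j\ne k$ not at a right angle, add $E'_{jk}/\cos(\phi_k-\phi_j)$ to $a_{jk}$. The Jacobian becomes $J$.

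The nonzero cosines are at least $\sin(2\pi/q)$ in absolute value. Each $h_r$ with $r\ge1$ is supported on its own quadruple. The entries of $h_0$ have modulus at most $1$ on the rings and at most $(qP)^{-1/2}$ on the core. By Eq. (S11), every change of weight is therefore smaller in absolute value than the corresponding background weight, once $C_0$ is large in terms of $C_1$ and $q$. All weights remain nonnegative. The constants are chosen in the order $C_1$, $C_0$, $D$, $\Lambda$.

*Step 6: locking and normalization.* The velocities are now

$$
\dot\phi_j=G_0\sin\delta\;\mathbf 1_{j\in\mathrm{core}}+\sum_kE'_{jk}\tan(\phi_k-\phi_j),
$$

with right-angle pairs omitted from the sum. Every term of $E$ contains a factor $U$ or $V$, and these vectors sum to zero at each phase. The last sum therefore vanishes when added over all nodes $j$ of one phase. Each phase class has the same mean velocity, $G_0\sin\delta\cdot P/(P+R)$.

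To equalize the velocities within a class, join two of its nodes $j,j'$ by a path of four excitatory links of weight $s$, with the phase advancing by $\pi/2$ along each link. This adds $s$ to $\dot\phi_j$ and subtracts $s$ from $\dot\phi_{j'}$. It changes neither $J$ nor any other velocity. Such transfers lock the state, using a total weight proportional to the sum of the absolute deviations from the mean velocity.

We now count the excitatory weight added in Steps 2–6. The anchors have total weight $O(n)$. The ring-ring background and the stiffeners have $O(n\ln n)$, and the ring-core background has $O(\sqrt P\ln n)$. The changes in Step 5 are bounded by the background. The transfers are bounded by a constant times those changes, plus $O(R)$. The total is

$$
O\big((n+\sqrt N)\ln n\big)=o(N).
$$

Since $\sum\mu_p<1$, the sum $\sum a_{jk}$ is eventually below the number of nodes, $q(P+R)\le N$. We place the missing weight on a closed path of four right-angle links, which changes neither the velocities nor $J$.

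Assumptions (i) and (ii) now hold exactly. The state is locked and stable, and its gain is $G_0P/(P+R)\to G_0$. Letting $G_0\to\kappa(x)$ proves Theorem 1. ∎

## V. Fixed phase shifts and inhibitory hubs

*Proof of Theorem 4(a).* Take the core constructed for $x=\pi$, with $G_0$ close to $1$. Passing from phase shift $0$ to phase shift $\delta$ increases $\sum\sigma_p$ by $(1-\cos\delta)G_0$. The first and third statements in Eq. (S6) therefore hold for every $\delta$. In place of the second we have $\ell_m\le4$.

Replace $2x/\pi-\gamma$ by $5$ in Eqs. (S7), (S9) and (S10), and fix $n$ with $\varepsilon H_{00}>5$. Steps 2–6 then apply as $P\to\infty$. ∎

*Proof of Theorem 4(b).* Without (ii), the Frobenius norm still satisfies $\|Y\|_F\le N\sin\delta$. Lemma 1 gives $\lambda\le\|\widetilde Y\|_F\le\|Y\|_F$. If $N\delta\to0$, then $\lambda\to0$, and Eq. (S3) bounds the limiting gain by $\kappa(0)$. Theorem 1 supplies the matching lower bound.

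If $N\delta\to\infty$, take the core for $x=\pi$ and fix $n$ with $H_{00}>2$. Multiply the links (a) by $\beta=1/\sin\delta$. Multiply the inhibitory weights of the core by $1-R(\beta-1)/P$, which restores the normalization of $b$. This factor tends to $1$, so Eq. (S6) persists with a slightly smaller $\gamma$.

The anti-Hermitian part of $J_0$ has norm at most $1$, and Eq. (S8) holds with $\varepsilon=1$. Steps 2–6 apply with this value of $\varepsilon$. The gain tends to $G_0$, which is arbitrarily close to $1$. ∎
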